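# On the Oracle Complexity of Weighted Model Integration on DNF Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted model integration* (WMI) on DNF formulas with concave, factorized weights has a fully polynomial randomized approximation scheme. For $k$ clauses, error $\epsilon$ and failure probability $\delta$, the scheme makes $O(k\Lambda)$ oracle calls, where $\Lambda=\epsilon^{-2}\ln(1/\delta)$. The oracles weigh a clause, sample from it, and test a point against it. We ask how many calls are necessary when the linear constraints are visible only through these oracles and all other computation is free.

For every fixed number $n\ge2$ of real variables, we show that the answer is $\Theta(k\Lambda^{(n-1)/(n+3)})$, provided that $k\ge2$, $\delta\le1/64$, and $\ln(1/\delta)$ is at most a small multiple of $\epsilon^{-(n-1)/2}$. The upper bound rests on a Kakeya-type inequality for unions of slightly dilated convex bodies. When $n\ge(\log_2\Lambda)^2$, $k\ge8\Lambda$, and $\epsilon,\delta$ are below absolute constants, we show that $\Omega(k\Lambda)$ calls are necessary, so the known scheme is optimal. Both lower bounds hold for the volume of a union of convex polytopes, whereas the previous $\Omega(k/\epsilon^2)$ bound for unions uses non-convex sets.

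## 1 Introduction

*Weighted model integration* (WMI) extends weighted model counting to formulas over both Boolean and real variables (Belle, Passerini, and Van den Broeck 2015). It asks for the integral of a weight function over the models of a formula built from Boolean atoms and linear inequalities.

Abboud, Ceylan, and Dimitrov (2020) gave a fully polynomial randomized approximation scheme (FPRAS) for formulas in *disjunctive normal form* (DNF) with concave, factorized weights. Their algorithm, ApproxWMI, builds on the coverage algorithms of Karp, Luby, and Madras (1989) and Bringmann and Friedrich (2010). It accesses the clauses through three subroutines: ClauseWeight, Sample and Evaluate. With $k$ clauses, error $\epsilon$ and failure probability $\delta$, it makes $O(k\Lambda)$ calls, where throughout this paper

$$\Lambda=\epsilon^{-2}\ln(1/\delta).$$

Their experiments identify the calls to Sample as the main cost, and they leave reducing this cost for future work.

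For unions of arbitrary sets, $\Omega(k/\epsilon^2)$ such calls are necessary (Bringmann et al. 2025). That bound does not apply to WMI, because its hard sets are not convex, while the linear constraints of a clause define a convex polytope. This raises our question: how many calls to the three subroutines does WMI(DNF) require?

The answer depends on the number $n$ of real variables. We count oracle calls only, and regard the weight function and the Boolean literals as known. For $\delta\le1/64$, our contributions are the following:

- For fixed $n\ge2$, we prove that $\Omega(k\Lambda^{(n-1)/(n+3)})$ calls are necessary whenever $k\ge2$ and $\ln(1/\delta)\le c_n\epsilon^{-(n-1)/2}$, for a constant $c_n>0$. This holds with exact oracles, constant weights and no Boolean variables.
- We match this bound up to a factor depending only on $n$, for all weights that are concave in the real variables. Our algorithm calls Sample only $n+1$ times per clause. For constant $\delta$, the optimal number of calls is thus $\Theta(k\epsilon^{-2/5})$ for two real variables and $\Theta(k\epsilon^{-2/3})$ for three.
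- We prove that $\Omega(k\Lambda)$ calls are necessary when $n\ge(\log_2\Lambda)^2$, $k\ge8\Lambda$ and $\epsilon\le1/384$. In this range, ApproxWMI is optimal up to an absolute constant.

The main text gives proof sketches, and the appendix gives complete proofs.

## 2 Preliminaries

We first fix the class of instances, and then the way in which algorithms access them.

### 2.1 Weighted Model Integration

There are $n$ real variables, ranging over a box $\mathcal D\subset\mathbb R^n$, and $m$ Boolean variables. A DNF formula $\phi$ is a disjunction of clauses $c_1,\dots,c_k$. Each clause is a conjunction of Boolean literals and non-strict linear inequalities. Its Boolean literals define a subcube $V_i\subseteq\{0,1\}^m$, and its inequalities define a polytope $K_i\subseteq\mathcal D$.

A weight function $w:\mathcal D\times\{0,1\}^m\to[0,\infty)$ is *concave* if $w(\cdot,v)$ is concave for every $v$. This includes the concave, factorized weights of ApproxWMI. We set $w=0$ outside $\mathcal D$, and define

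$$\mu(S)=\sum_v\int \mathbf 1_S(x,v)\,w(x,v)\,dx,\qquad \mathrm{WMI}(\phi,w)=\mu\Big(\bigcup_{i=1}^k K_i\times V_i\Big).$$

We assume that every clause has positive weight, since the others can be dropped. In particular, each $K_i$ is a *convex body*: a compact convex set with non-empty interior. We write $B$ for the Euclidean unit ball, and $O_n,\Omega_n,\Theta_n$ when constants depend on $n$ alone.

### 2.2 Approximations with Oracles

A *black-box algorithm* knows $n,m,k,\epsilon,\delta,w$ and the subcubes $V_i$. It learns about the polytopes only through three oracles:

1. ClauseWeight$(c_i)$ returns $\mu(K_i\times V_i)$.
2. Sample$(c_i)$ returns an independent point of $K_i\times V_i$, distributed proportionally to $\mu$.
3. Evaluate$(c_i,z)$ reports whether $z\in K_i\times V_i$, for any point $z$ chosen by the algorithm.

On every input, it must return a value in $(1\pm\epsilon)\mathrm{WMI}(\phi,w)$ with probability at least $1-\delta$. Its *cost* is the expected number of calls on the worst input. All other computation is free, including integration and sampling over sets that the algorithm knows.

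Throughout, $0<\epsilon<1$ and $0<\delta\le1/64$. Lower bounds for these exact oracles also hold for approximate ones. If the subcubes were hidden, $m$ further Evaluate calls per clause would recover them.

## 3 The Oracle Complexity of WMI over DNFs

We prove the lower bound in fixed dimension, match it with an algorithm called ShellWMI, and then let the dimension grow. We begin with the result on which the fixed-dimensional bounds build.

### 3.1 The Volume of a Single Convex Body

Cornelissen, Apers, and Gribling (2025) study one convex body $B\subseteq K\subseteq RB$, given by a membership oracle. For fixed $n\ge2$ and constant $\delta$, they show that estimating its volume takes $\epsilon^{-2(n-1)/(n+3)}$ queries, up to logarithmic factors. Their algorithm encloses $K$ between two known bodies and samples the shell between them. Their lower bound hides bits in disjoint caps.

Neither argument settles our question. ClauseWeight returns the volume of a single body for free, so all the difficulty must come from overlaps. Conversely, thin shells around the individual bodies need not form a thin shell around their union.

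### 3.2 Lower Bounds from Petal Systems

A *petal system* with parameters $(G,r)$ consists of a *core* $K_0\subset\mathbb R^n$ and *petals* $A_{g,\ell}$, for $g\in[G]$ and $\ell\in[2r]$, with the following properties:

1. The core and the petals are pairwise disjoint, and all petals have the same volume $a>0$.
2. For every $\lambda:[G]\to[2r]$, the set $K_\lambda=K_0\cup\bigcup_g A_{g,\lambda(g)}$ is a convex polytope with rational inequalities.

Its *size* is $N=Gr$, and its *mass* is $\kappa=Na/\mathrm{Vol}(K_0)$.

**Example 1.** Let $K_0=[0,1]^{2r}$ and $G=1$. Obtain the $\ell$-th petal by replacing the $\ell$-th factor with $(1,1+1/r]$. Every $K_\lambda$ is a box, and the system has size $r$ and mass $1$. ∎

**Lemma 1.** *Consider a petal system with $384\epsilon\le\kappa\le1$ and $N\ge\kappa^2\Lambda$, and let $k\ge2r$. Every black-box algorithm has cost at least $10^{-6}k\kappa^2\Lambda$ on formulas with $m=0$, $w=1$ and $k$ clauses of the form $K_\lambda$.*

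*Proof sketch.* Each clause selects its petals at random, and half of the petals are selected only rarely. Changing their frequency by $\gamma=\Theta(\epsilon/\kappa)$ changes the volume of the union detectably. All clauses have equal volume, so ClauseWeight reveals nothing. The other calls reveal $O(\gamma^2/k)$ units of relative entropy each, on average. ∎

**Theorem 2.** *For every $n\ge2$ there is $c_n\in(0,1]$ with the following property. If $k\ge2$ and $\ln(1/\delta)\le c_n\epsilon^{-(n-1)/2}$, then every black-box algorithm has cost $\Omega_n(k\Lambda^{(n-1)/(n+3)})$, even for $m=0$ and $w=1$.*

*Proof sketch.* Take a polyhedral paraboloid over a grid of side $L$. Small caps at its vertices, grouped in pairs, form a petal system of size $\Theta_n(L^{n-1})$ and mass $\Theta_n(L^{-2})$. Apply Lemma 1 with $L=\Theta(\Lambda^{1/(n+3)})$. ∎

### 3.3 Matching the Lower Bound: ShellWMI

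**Algorithm 1: ShellWMI for WMI(DNF).**

1. Set $\eta=\Lambda^{-2/(n+3)}$.
2. For each clause, run Round and then Refine. This gives convex bodies $P_i\subseteq K_i\subseteq Q_i$, where $Q_i$ is the dilation of $P_i$ by $1+\eta$ about a point of $P_i$.
3. Let $I=\bigcup_i P_i\times V_i$. For a point $z$, let $S(z)=\{i:z\in Q_i\times V_i\}$ and $s(z)=|S(z)|$. Let $U=\{z\notin I:s(z)\ge1\}$.
4. If $\mu(U)=0$, return $\mu(I)$. Otherwise set $J^{\pm}=\int_U s^{\pm1/2}\,d\mu$.
5. Run $\lceil8\ln(1/\delta)\rceil$ batches, each of $\lceil4J^+J^-/(\epsilon\mu(I))^2\rceil$ independent trials. In a trial:
   - draw $z\in U$ from the probability measure $s^{-1/2}d\mu/J^-$;
   - call Evaluate$(c_i,z)$ for all $i\in S(z)$;
   - record $J^-\sqrt{s(z)}$ if some call returns true, and $0$ otherwise.
6. Return $\mu(I)$ plus the median of the batch averages.

**Overview of ShellWMI.** All points of $I$ are models, and there are no models outside $I\cup U$. Only the shell $U$ therefore needs to be examined. Deciding a point $z\in U$ costs $s(z)$ calls, so the algorithm draws expensive points less often. Both subroutines test membership in $K_i$ by calling Evaluate with a fixed Boolean assignment from $V_i$.

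**Round.** This subroutine finds coordinates in which a clause is well shaped. It starts from a random simplex and enlarges it while a fixed grid shows that this is possible.

**Lemma 3.** *For each $n$ there is $R=R(n)\ge1$ such that $n+1$ calls to Sample and an expected $O_n(1)$ calls to Evaluate yield affine coordinates in which $B\subseteq K_i\subseteq RB$.*

**Refine.** This subroutine repeatedly halves the gap between an inner and an outer approximation. Each halving reuses the previous approximation, which avoids logarithmic factors.

**Lemma 4.** *Let $n\ge2$, let $0<\eta\le1$, and let $B\subseteq K\subseteq RB$ be a convex body. With $O_{n,R}(\eta^{-(n-1)/2})$ membership queries, one can find a convex body $P$ with $B\subseteq P\subseteq K\subseteq(1+\eta)P$.*

### 3.4 ShellWMI is Optimal in Fixed Dimension

The cost of the trials is governed by $(J^+)^2$. Bounding each shell separately gives $J^+=O_n(\eta k\mu(I))$, and hence a cost quadratic in $k$. One would like to say instead that dilating the bodies enlarges their union by a comparable factor. This is false already in the plane: in Besicovitch's construction, dilating rectangles by a fixed factor enlarges their union by an unbounded factor (Stein 1993, Chapter X). The following inequality holds regardless.

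**Lemma 5.** *Let $\nu$ be a measure whose density is concave and non-negative on $\mathcal D$, and zero elsewhere. Let $P_1,\dots,P_k\subseteq\mathcal D$ be convex bodies with union $E$. For $0<\eta\le1$, let $Q_i$ be the dilation of $P_i$ by $1+\eta$ about any point of $P_i$, and let $s(x)=|\{i:x\in Q_i\}|$. Then*

$$\int_{\mathbb R^n\setminus E}\sqrt{s}\;d\nu\;\le\;12^{(n+1)/2}\,\eta\sqrt k\;\nu(E).$$

*Proof sketch.* The bodies through a point $y$ form a star-shaped *bush*, and dilating this bush about $y$ adds only $O_n(\eta)\nu(E)$ measure. Every point of $Q_i\setminus E$ is added in this way for a constant fraction of the points $y\in P_i$. Double counting gives

$$\int_{\mathbb R^n\setminus E}\ \max_{i:\,x\in Q_i}\nu(P_i)\;d\nu(x)=O_n(\eta)\,\nu(E)^2 .$$

So only bodies that are small relative to the union can produce a Besicovitch effect. Their shells are also small, and the Cauchy–Schwarz inequality balances the two effects. ∎

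**Theorem 6.** *For $n\ge2$, any $m$ and $k$, and every concave weight function, ShellWMI is a black-box algorithm of cost*

$$O_n\big(k\Lambda^{(n-1)/(n+3)}+k\ln(1/\delta)\big).$$

*It makes $(n+1)k$ calls to Sample and none to ClauseWeight. Under the hypotheses of Theorem 2, the optimal cost is therefore $\Theta_n(k\Lambda^{(n-1)/(n+3)})$.*

*Proof sketch.* Step 2 costs $O_n(k\eta^{-(n-1)/2})$. By Lemma 5, the trials cost $O_n(k\eta^2\Lambda+k\ln(1/\delta))$. The choice of $\eta$ balances the two terms involving it. ∎

### 3.5 ApproxWMI is Optimal in Growing Dimension

The exponent of $\Lambda$ in Theorem 2 tends to $1$ as $n$ grows, but its constant deteriorates. Example 1 gives an absolute constant, at the price of dimension $\Theta(\Lambda)$. A different petal system achieves this in polylogarithmic dimension.

**Theorem 7.** *If $\epsilon\le1/384$, $k\ge8\Lambda$ and $n\ge(\log_2\Lambda)^2$, then every black-box algorithm has cost at least $10^{-6}k\Lambda$, even for $m=0$ and $w=1$.*

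*Proof sketch.* Take as the core a product of $d-2$ cross-polytopes of dimension $d\le\log_2\Lambda$. Deleting one of its inequalities adds a petal, and the resulting system has mass exactly $1$. ∎

This matches the $O(k\Lambda)$ calls of ApproxWMI in each of $k$, $\epsilon$ and $\delta$.

## 4 Related Work

The closest lower bound is that of Bringmann et al. (2025), who prove that $\Omega(k/\epsilon^2)$ queries are necessary for unions of axis-aligned polygons in the plane. Lemma 1 borrows two of their devices: equal volumes make volume queries useless, and a shared core makes samples uninformative. Theorem 6 shows that their bound fails for convex bodies in every fixed dimension, while Theorem 7 recovers it for convex bodies in polylogarithmic dimension.

The closest upper bound is the single-body result of Cornelissen, Apers, and Gribling (2025), which supplies both the exponent and the plan of sampling a shell. Lemma 5 is what extends this plan to unions at a cost linear in $k$. Its proof adapts the bush argument from the Kakeya problem (Bourgain 1991). Approximating a body by projecting a net of an enclosing sphere, as in Lemma 4, goes back to Dudley (1974) and Bronshteyn and Ivanov (1975). Regions that violate exactly one facet, as in Theorem 7, also appear in lower bounds for convexity testing (Chen et al. 2024).

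Recent work on unions of convex bodies addresses other questions. Bhore et al. (2026) give dynamic and streaming algorithms, whose update time is $\epsilon^{-2}$ up to logarithmic factors. Banerjee et al. (2026) study how errors in the sampler affect the estimate. We know of no earlier tight bound on the number of calls for unions of convex bodies.

## 5 Summary and Outlook

We determined how far the $O(k\Lambda)$ oracle calls of ApproxWMI can be reduced in two regimes. Under the hypotheses of Theorem 2, the optimum in fixed dimension is $\Theta_n(k\Lambda^{(n-1)/(n+3)})$. Under those of Theorem 7, only a constant factor can be saved.

These results concern calls rather than running time. The lower bounds do not constrain algorithms that read the linear constraints, and we do not claim that ShellWMI is faster once its other computation is charged. We also leave open the optimal cost in intermediate dimensions, and in growing dimension when $k$ is much smaller than $\Lambda$.

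## A Proofs of Main Results

We use three standard facts.

- **(F1)** Every convex body in $\mathbb R^n$ lies between $B$ and $nB$ in suitable affine coordinates (John 1948).
- **(F2)** If balls are thrown independently into $M$ bins, the number $Y$ of occupied bins satisfies Hoeffding's bounds. That is, each of the events $Y\ge\mathbb EY+t$ and $Y\le\mathbb EY-t$ has probability at most $e^{-2t^2/M}$. The balls need not be identically distributed (Dubhashi and Ranjan 1998).
- **(F3)** The two error probabilities of any test between distributions $\pi_0$ and $\pi_1$ sum to at least $\frac12e^{-\mathrm{KL}(\pi_0\|\pi_1)}$ (Bretagnolle and Huber 1979).

### A.1 Proof of Lemma 1

**Input distributions.** Let $\gamma=48\epsilon/\kappa\le1/8$, $q_0=1/8$ and $q_1=q_0+\gamma$. A *cell* is a pair $(i,g)\in[k]\times[G]$. Given $q\in[q_0,q_1]$, draw the following independently for every cell:

- a *rare candidate*, uniform in $\{1,\dots,r\}$;
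- a *common candidate*, uniform in $\{r+1,\dots,2r\}$;
- a bit that equals $1$ with probability $qr/k\le1/8$.

Let $\lambda_i(g)$ be the rare candidate if the bit is $1$, and the common candidate otherwise. The $i$-th clause is $K_{\lambda_i}$.

**A correct algorithm distinguishes $q_0$ from $q_1$.** Let $Y$ count the petals selected by at least one clause. The union has volume $\mathrm{Vol}(K_0)+aY$, which is at most $3\mathrm{Vol}(K_0)$ because $Y\le2N$ and $\kappa\le1$.

A clause selects a given rare petal with probability $q/k$, and a given common petal with probability $1/r-q/k$. Hence

$$\mathbb E_qY=2N-N(1-q/k)^k-N(1-1/r+q/k)^k .$$

We have $q\le1/4$, $q/k\le1/(8r)$ and $k-1\ge r$. Therefore

$$\frac{d}{dq}\mathbb E_qY=N\big[(1-q/k)^{k-1}-(1-1/r+q/k)^{k-1}\big]\ge N\big(\tfrac34-e^{-7/8}\big)\ge\frac N4 .$$

The means under $q_0$ and $q_1$ thus differ by at least $\gamma N/4$. By (F2), a deviation of $\gamma N/16$ in a given direction has probability at most

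$$e^{-\gamma^2N/256}=e^{-9\epsilon^2N/\kappa^2}\le\delta .$$

With probability at least $1-\delta$, the algorithm's output determines $Y$ to within

$$3\epsilon\,\mathrm{Vol}(K_0)/a=3\epsilon N/\kappa=\gamma N/16 .$$

Comparing this estimate with the midpoint of the two means gives a test whose error is at most $2\delta$ under each hypothesis.

**Simulating the oracles.** We answer the calls while inspecting few bits. To *open* a cell is to reveal its bit and both candidates. An opened cell stays open.

- ClauseWeight returns the constant $\mathrm{Vol}(K_0)+Ga$.
- Sample returns a uniform point of the core, except with probability $Ga/(\mathrm{Vol}(K_0)+Ga)\le1/r$. In that case it chooses $g$ uniformly, opens $(i,g)$, and returns a uniform point of the selected petal.
- Evaluate has a fixed answer at points outside the petals. At a point of $A_{g,\ell}$, it *tests* $\ell$ in cell $(i,g)$. If $\ell$ is neither candidate, the answer is false. Otherwise the cell is opened, which determines the answer.

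Let $T$ be the number of calls, and $H$ the number of opened cells. Given the history, each candidate of an unopened cell is uniform among the labels of its kind not yet tested in that cell. If the cell has received fewer than $r/2$ tests, the next test opens it with probability at most $2/r$. A call to Sample opens a cell with probability at most $1/r$. Finally, at most $2T/r$ cells ever receive $r/2$ or more tests. Hence

$$\mathbb EH\le4\,\mathbb ET/r .$$

**Information bound.** The candidates, the algorithm's coins and the simulation's coins have distributions that do not depend on $q$. Once they are fixed, the run is a decision tree that reads $H$ distinct independent bits. Let $\pi_j$ be the joint distribution, under $q_j$, of this randomness and the bits read.

The relative entropy between Bernoulli distributions with parameters $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. For $x=q_0r/k$ and $y=q_1r/k$, this is at most $10\gamma^2r/k$. The chain rule gives

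$$\mathrm{KL}(\pi_0\|\pi_1)\le\frac{10\gamma^2r}{k}\,\mathbb E_{q_0}H\le\frac{40\gamma^2}{k}\,\mathbb E_{q_0}T .$$

By (F3), the left side is at least $\ln(1/(8\delta))\ge\frac12\ln(1/\delta)$. Thus

$$\mathbb E_{q_0}T\ge\frac{k\ln(1/\delta)}{80\gamma^2}=\frac{k\kappa^2\Lambda}{80\cdot48^2}\ge10^{-6}k\kappa^2\Lambda .$$

Some input in the support has at least this expected number of calls. ∎

### A.2 Proof of Theorem 2

Let $p=n-1$, and let $L$ be the least positive even integer with $L^{n+3}\ge2\Lambda$. Let

$$\varphi(t)=\max_{j\in\mathbb Z}\big((2j+1)t-j(j+1)\big)$$

be the piecewise linear interpolation of $t^2$ at the integers. For $x\in\mathbb R^p$, put $f(x)=\sum_j\varphi(x_j)$. Consider the rational polytope

$$M=\{(x,y):x\in[0,L+1]^p,\ f(x)\le y\le p(L+1)^2\}.$$

For $z\in\{1,\dots,L\}^p$, define

$$t_z(x)=2\langle z,x\rangle-|z|^2,\qquad A_z=\{(x,y)\in M:y<t_z(x)+\tfrac12\}.$$

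Taking $j=z_i$ and $j=z_i-1$ in the definition of $\varphi(x_i)$ shows that

$$f(x)-t_z(x)\ge\|x-z\|_1,$$

with equality when $\|x-z\|_\infty\le1$. So $A_z$ lies above the open $\ell_1$-ball of radius $1/2$ about $z$, and these caps are pairwise disjoint. Above that ball,

$$t_z(x)+\tfrac12\le|x|^2+\tfrac12\le p(L+1)^2,$$

so the top of $M$ does not truncate the cap. Every cap therefore has volume

$$a=\int_{\mathbb R^p}\big(\tfrac12-\|u\|_1\big)_+\,du=\frac1{2\,n!}.$$

Let $K_0=M\setminus\bigcup_zA_z$, and group the caps into $G=L^p/2$ pairs. Each $K_\lambda$ arises from $M$ by adding one rational inequality for each unselected cap. This is a petal system with $r=1$ and $N=L^p/2$.

The core contains the box

$$[0,L/2]^p\times\big[pL^2/4+\tfrac12,\ p(L+1)^2\big],$$

so $(L/2)^pL^2/2\le\mathrm{Vol}(K_0)\le p(L+1)^{p+2}$. It follows that $\kappa=\Theta_n(L^{-2})$ and

$$\kappa\le\frac{2^{n-2}}{n!\,L^2}\le L^{-2}.$$

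Consequently $\kappa\le1$ and $\kappa^2\Lambda\le\Lambda L^{-4}\le N$.

Since $L=\Theta(\Lambda^{1/(n+3)})$, we have $\kappa=\Theta_n(\Lambda^{-2/(n+3)})$. The hypothesis on $\delta$ says that $\Lambda\le c_n\epsilon^{-(n+3)/2}$, which gives $\kappa\ge384\epsilon$ if $c_n$ is small enough. Lemma 1 now yields cost $\Omega_n(k\Lambda^{1-4/(n+3)})$, as claimed. ∎

### A.3 Proof of Lemma 3

Write $K=K_i$. The real parts of $n+1$ samples almost surely span a simplex $\Delta\subseteq K$. Let $\beta_0,\dots,\beta_n$ be the barycentric coordinates of the current simplex, and put $b(x)=\max_j|\beta_j(x)|$.

In one round, query all points with $b(x)\le3$ whose coordinates $\beta_1,\dots,\beta_n$ are multiples of $1/(2n)$. There are $O_n(1)$ such points. If one of them lies in $K$ and has $|\beta_j|\ge2$ for some $j$, substitute it for vertex $j$ and start another round. The substitution multiplies the volume of $\Delta$ by $|\beta_j|\ge2$. If there is no such point, stop.

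**Correctness.** On stopping, $b<5$ throughout $K$. Otherwise, convexity gives $x\in K$ with $b(x)=5$. The simplex

$$(x+\Delta)/2=\{y:\beta_j(y)\ge\beta_j(x)/2\text{ for all }j\}$$

lies in $K$, and $2\le b\le3$ on it. Rounding $\beta_1(x)/2,\dots,\beta_n(x)/2$ upwards to multiples of $1/(2n)$ adds less than $1/2$ in total, so it gives a queried point of this simplex. This contradicts stopping.

Now map $\Delta$ to a fixed regular simplex with inscribed ball $B$. The set $\{b\le5\}$ is then contained in $RB$ for some $R=R(n)$.

**Cost.** If $\Delta_0$ is the initial simplex, there are at most $1+\log_2(\mathrm{Vol}(K)/\mathrm{Vol}(\Delta_0))$ rounds.

The real part of a sample has density proportional to $\sum_{v\in V_i}w(\cdot,v)$, which is concave on $K$. The region under this density contains a cone with base $K$ and apex at any point of its graph. The density is therefore at most $(n+1)/\mathrm{Vol}(K)$.

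In the coordinates of (F1), a sample thus lies within distance $t$ of any given hyperplane with probability $O_n(t)$. We have $\mathrm{Vol}(\Delta_0)=h_1\cdots h_n/n!$, where $h_j$ is the distance from sample $j+1$ to the affine hull of the earlier samples. Since $\Pr(h_j\le t)=O_n(t)$, we get $\mathbb E\max\{0,\log_2(1/h_j)\}=O_n(1)$. The expected number of rounds is $O_n(1)$. ∎

### A.4 Proof of Lemma 4

Suppose that we know a convex body $P$ with $B\subseteq P\subseteq K\subseteq(1+h)P$, where $0<h\le R$. Initially this holds with $P=B$ and $h=R$. We show how to halve $h$ with $O_{n,R}(h^{-(n-1)/2})$ queries. As $n\ge2$, summing a geometric series until $h\le\eta$ proves the lemma.

**The queries.** Put $\alpha=1/(25R)$ and $Q=(1+h)P\cap RB$, so that $K\subseteq Q\subseteq(1+h)K$. Choose a set $Z$ of $O_{n,R}(h^{-(n-1)/2})$ points on the sphere of radius $2R$, such that every point of the sphere is within $\sqrt{\alpha h}$ of $Z$.

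Fix $z\in Z$. The function $f(x)=|x-z|^2$ is convex, and is $6R$-Lipschitz on $RB$. Let $f_P$ and $f_K$ be its minima on $P$ and $K$. Every point of $K$ is within $hR$ of $P$, so

$$f_K\le f_P\le f_K+6R^2h .$$

The algorithm knows the convex body

$$C_z=\{x\in Q:f(x)\le f_P+6R^2h\}.$$

In coordinates where $C_z$ lies between $B$ and $nB$, take a maximal $\alpha$-separated subset $Y_z\subseteq C_z$. It has at most $(1+2n/\alpha)^n$ points. For every $x\in C_z$, the set $(1-\alpha)x+\alpha C_z\subseteq C_z$ contains a ball of radius $\alpha$ in these coordinates, and hence a point of $Y_z$.

Query all points of all the sets $Y_z$. Let $P'$ be the convex hull of $P$ and the queried points that lie in $K$.

**Each $Y_z$ contains an almost nearest point of $K$.** Let $x^*$ minimize $f$ on $K$, and put $x'=x^*/(1+2\alpha h)\in K$. Then $f(x')\le f_K+12\alpha R^2h$, so $x'\in C_z$. Hence $Y_z$ contains a point

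$$p=(1-\alpha)x'+\alpha y,\qquad y\in C_z .$$

Since $2\alpha(1+h)\le1$, we have

$$\frac{1-\alpha}{1+2\alpha h}+\alpha(1+h)\le1 .$$

Together with $y\in(1+h)K$, this shows that $p\in K$, so $p\in P'$. Also $f(y)\le f_K+12R^2h$, and convexity gives

$$f(p)\le f_K+24\alpha R^2h. \tag{1}$$

**The gap is halved.** Let $u$ be a unit vector, and let $x$ maximize $\langle u,\cdot\rangle$ on $K$. There is $t\ge R$ with $|x+tu|=2R$. Choose $z=x+tu+e\in Z$ with $|e|^2\le\alpha h$, and let $p\in P'$ satisfy (1) for this $z$. With $q=p-x$,

$$24\alpha R^2h\ \ge\ f(p)-f(x)\ =\ |q|^2-2\langle e,q\rangle-2t\langle u,q\rangle\ \ge\ -\alpha h-2t\langle u,q\rangle .$$

Thus

$$\langle u,x-p\rangle\le\frac{25\alpha R^2h}{2t}\le\frac h2 .$$

This holds for every $u$, so $K\subseteq P'+(h/2)B\subseteq(1+h/2)P'$. ∎

### A.5 Proof of Lemma 5

Let $g$ be the density of $\nu$. If $\nu=0$, there is nothing to prove. Otherwise $g$ is positive on the interior of $\mathcal D$, so $\nu(P_i)>0$ for all $i$.

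**Dilations.** For $y\in\mathcal D$, $t\ge1$ and any $x$, we have $g(y+t(x-y))\le t\,g(x)$. This follows from concavity and $g(y)\ge0$ if $y+t(x-y)\in\mathcal D$, and is trivial otherwise. Changing variables gives

$$\nu\big(y+t(S-y)\big)\le t^{n+1}\nu(S) \tag{2}$$

for every measurable set $S$.

Let $o_i$ be the center of the $i$-th dilation, and put $H_i=o_i+\frac12(P_i-o_i)\subseteq P_i$. By (2) and $\eta\le1$,

$$\nu(P_i)\le2^{n+1}\nu(H_i),\qquad \nu(Q_i\setminus P_i)\le2^{n+1}\eta\,\nu(P_i). \tag{3}$$

**Bushes.** For $y\in E$, define

$$E_y=\bigcup_{i:\,y\in P_i}P_i,\qquad E_y^+=y+(1+2\eta)(E_y-y).$$

The set $E_y$ is star-shaped about $y$, so $E_y\subseteq E_y^+$. By (2),

$$\nu(E_y^+\setminus E_y)\le\big((1+2\eta)^{n+1}-1\big)\nu(E_y)\le3^{n+1}\eta\,\nu(E). \tag{4}$$

We claim that $x\in E_y^+\setminus E_y$ whenever $x\in Q_i\setminus E$ and $y\in H_i$. Taking $o_i$ as the origin, write $y=p/2$ and $x=(1+\eta)p'$ with $p,p'\in P_i$. Then

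$$y+\frac{x-y}{1+2\eta}=\frac{\eta p+(1+\eta)p'}{1+2\eta}\in P_i\subseteq E_y .$$

So $x\in E_y^+$, while $x\notin E_y$ because $x\notin E$.

**Double counting.** Let $M(x)=\max\{\nu(P_i):x\in Q_i\}$, with the maximum of the empty set equal to $0$. For $x\notin E$, the claim and (3) give

$$M(x)\le2^{n+1}\,\nu\{y\in E:x\in E_y^+\setminus E_y\}.$$

Integrating over $x$, exchanging the integrals and applying (4), we obtain

$$\int_{\mathbb R^n\setminus E}M\,d\nu\le6^{n+1}\eta\,\nu(E)^2. \tag{5}$$

Finally, $s(x)\le M(x)\sum_{i:\,x\in Q_i}1/\nu(P_i)$. The Cauchy–Schwarz inequality, followed by (5) and (3), yields

$$\Big(\int_{\mathbb R^n\setminus E}\sqrt s\,d\nu\Big)^2\le\Big(\int_{\mathbb R^n\setminus E}M\,d\nu\Big)\sum_{i=1}^k\frac{\nu(Q_i\setminus P_i)}{\nu(P_i)}\le12^{n+1}\eta^2k\,\nu(E)^2 .\qquad∎$$

### A.6 Proof of Theorem 6

Since $\Lambda\ge1$, we have $\eta\le1$. By Lemmas 3 and 4, Step 2 almost surely produces the required bodies. It uses $(n+1)k$ calls to Sample and an expected $O_n(k\eta^{-(n-1)/2})$ calls to Evaluate. We condition on its outcome.

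**Correctness.** Let $F$ be the set of models. Then $I\subseteq F\subseteq I\cup U$ and $\mu(I)>0$. If $\mu(U)=0$, the output is exact.

Otherwise, a trial records $X=J^-\sqrt{s(z)}\,\mathbf 1_F(z)$, because only clauses in $S(z)$ can contain $z$. Hence

$$\mathbb EX=\mu(F\cap U),\qquad \mathbb E\,s(z)=\frac{J^+}{J^-},\qquad \mathbb EX^2\le J^+J^- .$$

By Chebyshev's inequality, a batch average differs from $\mu(F\cap U)$ by more than $\epsilon\mu(I)$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $\delta$. As $\mu(F)=\mu(I)+\mu(F\cap U)\ge\mu(I)$, the output has relative error at most $\epsilon$ with probability at least $1-\delta$.

**Cost.** For each Boolean assignment $v$, apply Lemma 5 to the density $w(\cdot,v)$ and the bodies $P_i$ with $v\in V_i$. Summing over $v$ gives

$$J^+\le12^{(n+1)/2}\eta\sqrt k\,\mu(I).$$

A trial makes $J^+/J^-\le k$ calls in expectation. The expected cost of a batch is therefore at most

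$$\frac{4(J^+)^2}{\epsilon^2\mu(I)^2}+k=O_n(k\eta^2\epsilon^{-2}+k).$$

The total cost is

$$O_n\big(k\eta^{-(n-1)/2}+k\eta^2\Lambda+k\ln(1/\delta)\big),$$

and $\eta^{-(n-1)/2}=\eta^2\Lambda=\Lambda^{(n-1)/(n+3)}$.

Under the hypotheses of Theorem 2, we have $\Lambda\le\epsilon^{-(n+3)/2}$, so $\epsilon\le\eta$. Then $\ln(1/\delta)=\epsilon^2\Lambda\le\eta^2\Lambda$, and the last term is absorbed. ∎

### A.7 Proof of Theorem 7

For $d\ge3$, the cross-polytope

$$X=\{x\in\mathbb R^d:\langle\sigma,x\rangle\le1\text{ for all }\sigma\in\{\pm1\}^d\}$$

has volume $2^d/d!$. We compute the volume of the set of points that violate one specified inequality and no other. By symmetry, take $\sigma=(1,\dots,1)$, and write $t=\sum_jx_j>1$.

The inequalities with exactly one negative sign say that $x_j\ge(t-1)/2$ for every $j$. These imply all the inequalities with more negative signs. For fixed $t$, the remaining points form a simplex, whose projection to the first $d-1$ coordinates has volume

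$$\frac{\big(1-(d-2)(t-1)/2\big)_+^{d-1}}{(d-1)!}.$$

Integrating over $t>1$ gives $2/((d-2)\,d!)$. The set is bounded, and its volume is a $2/((d-2)2^d)$ fraction of $\mathrm{Vol}(X)$.

Now let $d\ge3$ be least with $N:=(d-2)2^{d-1}\ge\Lambda$. Since $\Lambda\ge384^2$, we have $d\ge7$. By minimality, $2^d\le(d-3)2^{d-2}<\Lambda$. It follows that $N\le4\Lambda$ and $d(d-2)\le(\log_2\Lambda)^2\le n$.

Take as the core

$$K_0=X^{d-2}\times[0,1]^{\,n-d(d-2)} .$$

Its cross-polytope factors contribute $(d-2)2^d=2N$ inequalities. To each of them, associate the petal of points that violate it and satisfy every other inequality of $K_0$.

These petals are pairwise disjoint and disjoint from the core, and each has volume $\mathrm{Vol}(K_0)/N$. Adding one petal to the core deletes one inequality, so the result is a rational convex polytope. We have obtained a petal system with $G=1$, $r=N$ and $\kappa=1$.

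Since $k\ge8\Lambda\ge2r$, $N\ge\Lambda$ and $384\epsilon\le1$, Lemma 1 gives cost at least $10^{-6}k\Lambda$. ∎
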